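\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{coroll}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\matr}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\diag}[1]{\mathrm{diag}\{#1\}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bw}{\bm{w}}
\newcommand{\tw}{\tilde{\bm{w}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}

\begin{document}
\title{A short proof of distributed motion coordination by guiding vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
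\maketitle

\begin{abstract}
We give a short proof of the theorem of Yao, de Marina, Sun and Cao that their coordinating guiding vector field steers a team of robots, from any initial state, to prescribed paths or surfaces and to prescribed parametric offsets. As in their work, the communication graph is fixed, undirected and connected, and the offsets are constant and feasible. The parametrizations are twice continuously differentiable, but only their first derivatives need to be bounded.

The proof shows that the original Lyapunov function satisfies a linear differential inequality. It treats paths and surfaces together, and uses neither an invariance principle nor Barbalat's lemma. It also gives global exponential convergence at an explicit rate. Two examples show that this rate is within a factor of two of the best general guarantee, and that the bound on the first derivatives cannot be omitted.
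\end{abstract}

\section{Introduction}
Many missions ask each robot in a team to stay on its own path or surface while keeping pace with the others through local communication. The coordinating guiding vector field of Yao, de Marina, Sun and Cao \cite{yao2023} meets both requirements by turning the path or surface parameters into virtual coordinates and running a consensus algorithm on them. The difficulty in its analysis is a two-way coupling: the distance to the path perturbs the consensus, and the consensus moves the point that each robot is tracking. The main result of \cite{yao2023}, stated there as Theorem~1 for paths and Theorem~2 for surfaces, says that both errors nevertheless vanish for all positive gains and all initial states. This paper derives that result from one identity and one application of the Cauchy--Schwarz inequality.

\subsection{Related work}
Vector fields made of a negative gradient and an orthogonal propagation term are studied in \cite{goncalves2010}. A virtual coordinate removes their singular points in \cite{yao2021}, where exponential convergence is proved for a single robot. Feeding the tracking error back to the path parameter, and synchronizing such parameters over a graph, are also familiar from maneuvering and coordinated path following \cite{skjetne2004,ihle2007,ghabcheloo2009}.

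The field considered here was introduced for paths in \cite{yao2021icra} and extended to surfaces in \cite{yao2023}. The proofs in \cite{yao2023} expand the error dynamics, differentiate a quadratic function $V$, complete squares, and conclude that $\dot V$ is negative \emph{semi}-definite. For paths, they then appeal to LaSalle's invariance principle. For surfaces, they first show that the surface error vanishes, then differentiate the error dynamics again to bound $\ddot V$, and finally apply Barbalat's lemma. The bound on $\ddot V$ is where bounded second derivatives of the parametrizations are used.

Bounded first and second derivatives are still assumed in the later papers \cite{chen2023,lu2025}. Chen and Zuo \cite{chen2023} insert a gain $g$ in the dynamics of the virtual coordinate. They argue by negative definiteness when $0<g<1$, but return to LaSalle's principle when $g=1$, the value that corresponds to \cite{yao2023}. Recently, exponential convergence has been proved in \cite{ryzhov} for a different controller, in which the team shares one path parameter and the feedforward term uses its actual rate, so that the parameter drops out of the error dynamics.

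\subsection{Contributions}
The contribution is a simpler proof for the unmodified field of \cite{yao2023}. The function $V$ and the sum-of-squares formula for $\dot V$ are due to \cite{yao2023}; we rederive the formula in two lines by taking the parametric speed error as a variable. The new step is to observe that these squares already dominate $V$ when the first derivatives of the parametrizations are bounded. This is an instance of the classical gradient inequality of Polyak and {\L}ojasiewicz \cite{polyak1963,loj1963}, and we prove it directly. For a fixed, undirected, connected graph and constant feasible offsets, the step has three consequences:
\begin{enumerate}
\item The invariant-set analysis, the estimate of $\ddot V$, Barbalat's lemma and the hypothesis of bounded second derivatives all become unnecessary.
\item One argument covers any number of parameters, and hence both Theorems 1 and 2 of \cite{yao2023}.
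\item The convergence is exponential, with an explicit rate.
\end{enumerate}
Beyond linear algebra, the proof uses only the existence and continuation theorems for ordinary differential equations. The heading controller of \cite[Theorem 3]{yao2023} is a separate result and is not discussed.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} states the convergence theorem, and Section~\ref{sec:special} specializes it to paths and surfaces. Section~\ref{sec:examples} examines the rate and the derivative bound, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
There are $N\ge2$ robots, and a superscript $[i]$ refers to Robot $i$. A vector written without this superscript is the stack of the $N$ individual vectors. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\bm1\in\R^N$ for the vector of ones.

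If $S\neq0$ is symmetric and positive semi-definite, and $s$ is its smallest positive eigenvalue, then
\begin{equation}\label{eq:psd}
\bm z^\top S\bm z\le\norm{S\bm z}^2/s\quad\text{for all }\bm z,
\end{equation}
because every eigenvalue $\lambda$ of $S$ satisfies $\lambda\le\lambda^2/s$.

\subsection{Graph theory}
The robots communicate over a fixed undirected graph $\mathcal G$ with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Let $D\in\R^{N\times|\mathcal E|}$ be its incidence matrix for some orientation of the edges. The Laplacian $L=DD^\top$ satisfies $(L\bm z)_i=\sum_{j\in\mathcal N_i}(z_i-z_j)$, so $L\bm1=\bm0$. If $\mathcal G$ is connected, the smallest positive eigenvalue of $L$ is the algebraic connectivity $\lambda_2$.

\subsection{Guiding vector field with virtual coordinates}
Robot $i$ has a position $\bx^{[i]}\in\R^n$ and virtual coordinates $\bw^{[i]}\in\R^m$. Its desired set is the image of a $C^2$ map $\bm f^{[i]}:\R^m\to\R^n$, which is a path for $m=1$ and a surface for $m=2$. Let $F^{[i]}\in\R^{n\times m}$ be the Jacobian of $\bm f^{[i]}$ at $\bw^{[i]}$, and define the error
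\[
\bPhi^{[i]}:=\bx^{[i]}-\bm f^{[i]}(\bw^{[i]}).
\]
Given desired parametric speeds $\bom\in\R^m$ and a diagonal matrix $K^{[i]}$ of positive gains, the single-robot field is
\begin{equation}\label{eq:single}
\bm\chi^{[i]}=\matr{F^{[i]}\bom\\ \bom}+\matr{-K^{[i]}\bPhi^{[i]}\\ F^{[i]\top}K^{[i]}\bPhi^{[i]}}.
\end{equation}
The two summands are called the \emph{propagation term} and the \emph{converging term}.

\section{Distributed motion coordination with any number of parameters}\label{sec:main}
\subsection{Mathematical problem formulation}
As in \cite{yao2023}, the desired offsets $\bm\Delta^{[i,j]}\in\R^m$ are constant and \emph{feasible}: there is a reference configuration $\bw^*\in\R^{mN}$ with $\bm\Delta^{[i,j]}=\bw^{[i]*}-\bw^{[j]*}$ for $(i,j)\in\mathcal E$. The consensus term of Robot $i$ is
\[
\bm c^{[i]}:=-\sum_{j\in\mathcal N_i}\big(\bw^{[i]}-\bw^{[j]}-\bm\Delta^{[i,j]}\big).
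\]
With positive gains $K_c=\diag{k_{c1},\dots,k_{cm}}$, the robots follow the \emph{coordinating guiding vector field}
\begin{equation}\label{eq:field}
\matr{\dot\bx^{[i]}\\ \dot\bw^{[i]}}=\bm\chi^{[i]}+\matr{\bm0\\ K_c\bm c^{[i]}},\qquad i=1,\dots,N.
\end{equation}
This system is autonomous, so we take the initial time to be zero.

\begin{problem}[Coordinated navigation]\label{prob}
Show that every solution of \eqref{eq:field} is defined for all $t\ge0$ and has the following properties as $t\to\infty$:
\begin{enumerate}
\item (\textbf{Convergence}) $\bPhi^{[i]}\to\bm0$ for every $i$.
\item (\textbf{Coordination}) $\bw^{[i]}-\bw^{[j]}\to\bm\Delta^{[i,j]}$ for every $(i,j)\in\mathcal E$.
\item (\textbf{Maneuvering}) $\dot\bw^{[i]}\to\bom$ for every $i$.
\end{enumerate}
\end{problem}

\begin{assump}\label{as:graph}
The undirected graph $\mathcal G$ is connected.
\end{assump}

\begin{assump}\label{as:bound}
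There is a constant $\beta$ such that $\norm{F^{[i]}}\le\beta$ on $\R^m$ for every $i$.
\end{assump}

\subsection{Convergence analysis}
Let $F$ and $K$ be the block diagonal matrices with blocks $F^{[i]}$ and $K^{[i]}$, so that $\norm F\le\beta$. Put
\[
\tw:=\bw-\bw^*,\qquad \bOm:=\bm1\otimes\bom,\qquad M:=L\otimes K_c.
\]
The matrix $M$ is symmetric and positive semi-definite, and $M\bOm=\bm0$. In stacked form, \eqref{eq:field} reads
\begin{equation}\label{eq:stack}
\dot\bx=F\bOm-K\bPhi,\qquad \dot\bw=\bOm+\bu,
\end{equation}
where the \emph{parametric speed error} is
\begin{equation}\label{eq:u}
\bu:=F^\top K\bPhi-M\tw.
\end{equation}

The composite error $\be:=\big(\bPhi,(D^\top\otimes I_m)\tw\big)$ lists the errors in the first two objectives of Problem~\ref{prob}. Following \cite{yao2023}, we measure it by
\begin{equation}\label{eq:V}
V:=\tfrac12\big(\bPhi^\top K\bPhi+\tw^\top M\tw\big)=\tfrac12\be^\top\mathfrak K\be,
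\end{equation}
where $\mathfrak K:=\diag{K,I_{|\mathcal E|}\otimes K_c}$ is positive definite. Let $\kappa$ be the smallest diagonal entry of $K$, and let $\mu:=\lambda_2\min_l k_{cl}$, which is the smallest positive eigenvalue of $M$.

\begin{theorem}[Exponential motion coordination]\label{thm}
Let Assumptions \ref{as:graph} and \ref{as:bound} hold, let the offsets be constant and feasible, and set
\begin{equation}\label{eq:tau}
\tau:=\frac1\kappa+\frac{1+\beta^2}{\mu}.
\end{equation}
From every initial state, the solution of \eqref{eq:field} exists for all $t\ge0$ and satisfies $V(t)\le V(0)\,\ex^{-2t/\tau}$. Moreover,
\begin{equation}\label{eq:decay}
\norm{\be(t)}+\norm{\dot\bw(t)-\bOm}\le C\norm{\be(0)}\,\ex^{-t/\tau},
\end{equation}
where $C$ does not depend on the initial state. In particular, all the objectives of Problem~\ref{prob} are met.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
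\end{proof}

\begin{remark}[Interpretation]
As a function of $(\bx,\bw)$, $V$ has the gradient $(K\bPhi,-\bu)$. The field \eqref{eq:stack} is therefore $(F\bOm,\bOm)-\nabla V$. Its first summand slides the whole team along the desired sets and changes no error. The proof amounts to the Polyak--{\L}ojasiewicz inequality $2V\le\tau\norm{\nabla V}^2$, which holds because \eqref{eq:u} expresses the disagreement $M\tw$ in terms of the two components of $\nabla V$ with bounded coefficients.
\end{remark}

\section{Distributed motion coordination on paths and surfaces}\label{sec:special}
The fields of \cite{yao2023} have the converging and consensus terms displayed in \eqref{eq:single} and \eqref{eq:field}. Their propagation terms come from wedge products and are given explicitly as follows. For paths \cite[Section III]{yao2023}, the term is
\begin{equation}\label{eq:path}
(-1)^n\matr{\partial_w\bm f^{[i]}\\ 1}.
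\end{equation}
For surfaces \cite[Section IV]{yao2023}, with desired speeds $\dot w_1^*,\dot w_2^*\in\R$ and the extra vector $\bm v=(-1)^{n+1}(0,\dots,0,\dot w_2^*,-\dot w_1^*)\in\R^{n+2}$, it is
\begin{equation}\label{eq:surf}
(-1)^n\matr{v_{n+2}\,\partial_{w_1}\bm f^{[i]}-v_{n+1}\,\partial_{w_2}\bm f^{[i]}\\ v_{n+2}\\ -v_{n+1}}.
\end{equation}

\begin{coroll}[Motion coordination on paths and surfaces]\label{cor}
Let Assumption~\ref{as:graph} hold, let the offsets be constant and feasible, and let the $C^2$ maps $\bm f^{[i]}$ have bounded first derivatives. Then, for all positive gains and all initial states:
\begin{enumerate}
\item The path field, with propagation term \eqref{eq:path}, achieves convergence and coordination.
\item The surface field, with propagation term \eqref{eq:surf}, achieves convergence, coordination, and maneuvering at the speeds $(\dot w_1^*,\dot w_2^*)$.
\end{enumerate}
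\end{coroll}
\begin{proof}
The proof is given in Appendix~\ref{app:cor}.
\end{proof}

The two parts are Theorems 1 and 2 of \cite{yao2023}, without the hypothesis that the second derivatives are bounded.

\section{Examples}\label{sec:examples}
The examples below are not needed for the proofs. Both have $m=1$, and both use the fact that, in the coordinates $(\bPhi,\bw)$, system \eqref{eq:stack} is equivalent to
\begin{equation}\label{eq:equiv}
\dot\bPhi=-K\bPhi-F\bu,\qquad \dot\bw=\bOm+\bu.
\end{equation}

\begin{example}[The rate is sharp up to a factor of two]
Let $\bm f^{[i]}(w)=\beta w\bm b$ for a unit vector $\bm b\in\R^n$, let $K=\kappa I$, and choose $\bm q\ne\bm0$ with $M\bm q=\mu\bm q$. Then $\bPhi=\phi(t)\,\bm q\otimes\bm b$ and $\tw=t\bOm+\delta(t)\bm q$ solve \eqref{eq:equiv} whenever
\[
\matr{\dot\phi\\ \dot\delta}=-A\matr{\phi\\ \delta},\qquad
A=\matr{\kappa(1+\beta^2)&-\beta\mu\\ -\beta\kappa&\mu}.
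\]
Since $\det A=\kappa\mu$ and $\operatorname{tr}A\ge\kappa+\mu\ge2\sqrt{\kappa\mu}$, the eigenvalues of $A$ are real and positive. Their reciprocals add up to $\operatorname{tr}A/\det A=\tau$, so the smaller eigenvalue is at most $2/\tau$. Hence no guarantee in terms of $\kappa$, $\mu$ and $\beta$ alone can replace the rate $1/\tau$ in \eqref{eq:decay} by one larger than $2/\tau$.
\end{example}

\begin{example}[Assumption \ref{as:bound} cannot be omitted]\label{ex:counter}
Take two neighboring robots in the plane, with $\omega=1$, $K=2I$, $K_c=1$ and zero offset. Put $\delta(t)=1+\tfrac12\ex^{-2t}$ and
\begin{gather*}
w^{[1]}=t+\delta(t),\qquad w^{[2]}=t-\delta(t),\\
\bPhi^{[1]}=-\bPhi^{[2]}=(\ex^{-t},0)^\top.
\end{gather*}
Each $w^{[i]}$ has a positive derivative for $t>0$ and tends to infinity. We can therefore choose smooth functions $g^{[i]}:\R\to\R$ whose derivative at $w^{[i]}(t)$ equals $\ex^t$ for all $t\ge1$. Let $\bm f^{[i]}=(g^{[i]},0)^\top$. For Robot 1 and $t\ge1$, formula \eqref{eq:u} gives
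\[
u^{[1]}=\ex^{t}\cdot2\ex^{-t}-2\delta=-\ex^{-2t}=\dot w^{[1]}-1,
\]
and the first entry of $-K^{[1]}\bPhi^{[1]}-F^{[1]}u^{[1]}$ is
\[
-2\ex^{-t}+\ex^{t}\ex^{-2t}=\tfrac{\mathrm d}{\mathrm dt}\ex^{-t}.
\]
The second entry is zero, and the identities for Robot 2 follow by changing signs. Thus \eqref{eq:equiv} holds for $t\ge1$, yet $w^{[1]}-w^{[2]}\to2$, and coordination fails.
\end{example}

\begin{remark}
The invariance argument in \cite[Appendix A]{yao2023} makes no explicit use of a derivative bound, so by Example~\ref{ex:counter} it needs a further step. The reason is that the error dynamics depend on $\bw(t)$ through $F$, and $\bw(t)$ is unbounded, so the autonomous invariance principle does not apply directly. The Barbalat argument of \cite[Appendix B]{yao2023} avoids this difficulty, and so does the proof below, whose estimates hold pointwise in time.
\end{remark}

\section{Conclusion and future work}\label{sec:concl}
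For a fixed, undirected, connected graph, constant feasible offsets and $C^2$ parametrizations with bounded first derivatives, the convergence of the coordinating guiding vector field follows from the single inequality $2V\le-\tau\dot V$. The inequality covers any number of parameters and shows how the gains, the graph and the parametrizations affect the rate. Its proof relies on the symmetry of the Laplacian, and it would be interesting to find an equally direct argument for suitable classes of directed graphs.

\appendices
\section{Proof of Theorem \ref{thm}}\label{app:thm}
\begin{proof}
The field is $C^1$, so each initial state determines a unique solution on a maximal interval $[0,T)$. By \eqref{eq:stack},
\[
\dot\bPhi=\dot\bx-F\dot\bw=-K\bPhi-F\bu.
\]
Differentiating \eqref{eq:V}, and using first $M\bOm=\bm0$ and then \eqref{eq:u}, we obtain
\begin{align}
\dot V&=(K\bPhi)^\top(-K\bPhi-F\bu)+(M\tw)^\top\bu\notag\\
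&=-\norm{K\bPhi}^2-\norm{\bu}^2.\label{eq:Vdot}
\end{align}
Since $M\tw=F^\top K\bPhi-\bu$ and $\norm F\le\beta$, the Cauchy--Schwarz inequality and \eqref{eq:Vdot} give
\begin{equation}\label{eq:key}
\norm{M\tw}^2\le\big(\beta\norm{K\bPhi}+\norm\bu\big)^2\le-(1+\beta^2)\dot V.
\end{equation}
Now apply \eqref{eq:psd} to $K$ and to $M$. With \eqref{eq:Vdot} and \eqref{eq:key}, this yields
\[
2V\le\frac{\norm{K\bPhi}^2}{\kappa}+\frac{\norm{M\tw}^2}{\mu}\le-\tau\dot V.
\]
Hence $\ex^{2t/\tau}V(t)$ is nonincreasing, and $V(t)\le V(0)\,\ex^{-2t/\tau}$ on $[0,T)$.

By \eqref{eq:V}, $V$ is a positive definite quadratic form in $\be$. By \eqref{eq:u} and $M=(D\otimes K_c)(D^\top\otimes I_m)$, we have $\norm\bu\le(\beta\norm K+\norm{D\otimes K_c})\norm\be$. These two facts give \eqref{eq:decay} on $[0,T)$. In particular, the velocity \eqref{eq:stack} is bounded, so the solution cannot escape in finite time, and $T=\infty$.
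\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}
\begin{proof}
Bounded first derivatives give Assumption~\ref{as:bound}. The vector \eqref{eq:path} is the propagation term of \eqref{eq:single} with $m=1$ and $\omega=(-1)^n$. The vector \eqref{eq:surf} is that term with $m=2$ and
\[
\bom=(-1)^n(v_{n+2},-v_{n+1})^\top=(\dot w_1^*,\dot w_2^*)^\top.
\]
Both fields are thus instances of \eqref{eq:field}, and Theorem~\ref{thm} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{yao2023}
W.~Yao, H.~G. de Marina, Z.~Sun, and M.~Cao, ``Guiding vector fields for the distributed motion coordination of mobile robots,'' \emph{IEEE Trans. Robot.}, vol.~39, no.~2, 2023. References to its contents follow arXiv:2209.09478.

\bibitem{goncalves2010}
V.~M. Gon\c{c}alves, L.~C.~A. Pimenta, C.~A. Maia, B.~C.~O. Dutra, and G.~A.~S. Pereira, ``Vector fields for robot navigation along time-varying curves in $n$-dimensions,'' \emph{IEEE Trans. Robot.}, vol.~26, no.~4, pp.~647--659, 2010.

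\bibitem{yao2021}
W.~Yao, H.~G. de Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, 2021, arXiv:2012.01826.

\bibitem{skjetne2004}
R.~Skjetne, T.~I. Fossen, and P.~V. Kokotovi\'c, ``Robust output maneuvering for a class of nonlinear systems,'' \emph{Automatica}, vol.~40, no.~3, pp.~373--383, 2004.

\bibitem{ihle2007}
I.-A.~F. Ihle, M.~Arcak, and T.~I. Fossen, ``Passivity-based designs for synchronized path-following,'' \emph{Automatica}, vol.~43, no.~9, pp.~1508--1518, 2007.

\bibitem{ghabcheloo2009}
R.~Ghabcheloo, A.~P. Aguiar, A.~Pascoal, C.~Silvestre, I.~Kaminer, and J.~Hespanha, ``Coordinated path-following in the presence of communication losses and time delays,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~1, pp.~234--265, 2009.

\bibitem{yao2021icra}
W.~Yao, H.~G. de Marina, Z.~Sun, and M.~Cao, ``Distributed coordinated path following using guiding vector fields,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2021, arXiv:2103.12372.

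\bibitem{chen2023}
Z.~Chen and Z.~Zuo, ``Non-singular cooperative guiding vector field under a homotopy equivalence transformation,'' arXiv:2308.06934, 2023.

\bibitem{lu2025}
Y.~Lu, S.~Luo, P.~Zhu, W.~Yao, H.~G. de Marina, X.~Zhang, and X.~Xu, ``Versatile distributed maneuvering with generalized formations using guiding vector fields,'' arXiv:2505.05840, 2025.

\bibitem{ryzhov}
N.~Ryzhov Rando, J.~Hinojosa Hidalgo, J.~Bautista Villar, and H.~G. de Marina, ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.

\bibitem{polyak1963}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.

\bibitem{loj1963}
S.~{\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. Paris: CNRS, 1963, pp.~87--89.
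\end{thebibliography}

\end{document}
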